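# The effective sample size for learning interaction laws from trajectory data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction kernel of a deterministic system of $N$ agents is to be learned from $M$ trajectories, each observed at $L$ times in a fixed interval. The rates established for this problem improve with $M$ but not with $L$. We show that the effective sample size is the full product $MNL$. For $s$-Hölder kernels, least squares converges at the rate $(MNL)^{-s}$ up to logarithms, and this rate is optimal. The result allows $M=1$ and assumes neither coercivity nor mixing. It holds for isotropic Gaussian initial conditions in dimension at least two, for kernels that are known below an arbitrarily small fixed distance and that set the agents in motion. The main step is a coercivity inequality for the empirical error functional, on spaces of nearly the largest possible dimension. For very smooth kernels we also prove that one continuously observed trajectory of finitely many agents determines the kernel exactly.

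## 1. Introduction

Flocks, cells, opinions and particles are often modelled as agents that attract or repel one another with a strength depending on their distance. Recovering that dependence from observed motion is the basic inverse problem for such models. Lu, Zhong, Tang and Maggioni [1] proposed a nonparametric least squares estimator for it. Under a coercivity condition, they bounded its error by $(\log M/M)^{s/(2s+1)}$, where $M$ is the number of trajectories.

How much information does each trajectory contain? With $N$ agents and $L$ observation times, the data involve about $MN^2L$ pairwise distances, and the authors of [1] point to the absence of $N$ and $L$ from their rate as a shortcoming. In their experiments the error depends roughly on $ML$, except that $M=1$ appears never to be enough. The effective sample size is raised again as an issue in [2] and studied numerically in [4]. For ergodic stochastic systems, mixing explains a gain from longer observation [2, 3]. A deterministic system on a fixed interval has no such mechanism, since all its snapshots are functions of the first.

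We answer the question for the model and the estimator of [1], under the assumptions of Section 2. Up to logarithms, each of the $MNL$ observed velocities is worth one exact evaluation of the kernel. This remains true for a single trajectory of a large system, even when the number of parameters estimated far exceeds the number of random variables in the experiment.

## 2. Learning interaction kernels

Let $d\ge2$. The state $X=(x_1,\dots,x_N)\in\mathbb R^{dN}$ obeys
$$\dot x_i=\frac1N\sum_{j}K(x_j-x_i),\qquad K(z)=\phi(|z|)z.\tag{1}$$
We observe positions and velocities along $M$ trajectories at the times $t_l=(l-1)T/L$, $1\le l\le L$. All initial positions are independent with law $\mu=\mathcal N(0,\lambda I_d)$. Only differences of positions matter, so this covers the exchangeable Gaussian laws for which [1] proves coercivity when $L=1$. The mean initial velocity field is
$$v(x)=\int K(y-x)\,d\mu(y)=V(|x|)\frac{x}{|x|}.$$

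Fix $s\ge2$, $0<a<R$ and $S,\nu>0$. The *admissible set* $\mathcal K$ consists of the kernels satisfying:

- **(A1)** $\phi=0$ on $[R,\infty)$ and $\|K\|_{C^s}\le S$.
- **(A2)** $\phi=\phi_0$ on $[0,a]$, where $\phi_0$ is a known kernel satisfying (A1).
- **(A3)** $|V|\ge\nu$ on $[a,R]$.

As in [1], we estimate the kernel multiplied by $r$. The unknown is $g_*(r)=r(\phi-\phi_0)(r)$, and $\|g\|$ denotes the norm of $L^2([a,R])$. Put $r_{ij}=|x_j-x_i|$, $e_{ij}=(x_j-x_i)/r_{ij}$, and
$$f_g(X)_i=\frac1N\sum_{j\ne i}g(r_{ij})e_{ij},\qquad \|f_g\|_{\rm emp}^2=\frac1{MNL}\sum_{m,i,l}|f_g(X^m(t_l))_i|^2 .$$
Subtracting the known contribution of $\phi_0$ from the observed velocities leaves $Y=f_{g_*}+\xi$. The noise $\xi$ is independent of the trajectories and has independent centered coordinates of variance $\sigma^2$. The theory in [1] concerns $\sigma=0$.

Divide $[a,R]$ into $n$ equal cells. Let $\mathcal H_n$ be the space of continuous functions on $\mathbb R$ that vanish outside $[a,R]$ and are polynomials of degree at most $\lceil s\rceil$ on each cell. The estimator is
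$$\widehat g_n=\arg\min_{g\in\mathcal H_n}\|Y-f_g\|_{\rm emp}.$$

### 2.1 Sampling regimes

Write $\ell=\log(MNL)$. We assume
$$N\ge N_0,\qquad MN\ge\ell^{\gamma},\qquad n\le MNL\,\ell^{-\gamma}.\tag{2}$$
Here $\gamma$ is an absolute constant, and $N_0$ depends only on the fixed parameters $d,s,a,R,S,\nu,\lambda,T$. This includes many trajectories of a system of fixed size, one trajectory of a large system, and the regimes in between. The number $L$ may be exponentially large in a power of $MN$.

### 2.2 Examples

Condition (A3) says that, on average, the cloud initially contracts or expands near its center.

**Proposition 2.1.** *Let $K\not\equiv0$ satisfy (A1). For every sufficiently large $\lambda$, (A3) holds with some $\nu>0$. If $\phi$ does not change sign, this is true for every $\lambda>0$.*

## 3. Learning theory

### 3.1 Learnability: coercivity on the observed data

**Theorem 3.1.** *There are $\gamma$ and $N_0$ such that, under (2),*
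$$\|f_g\|_{\rm emp}^2\ \ge\ \frac{\|g\|^2}{N\ell^{\gamma}}\qquad\text{for all }g\in\mathcal H_n,$$
*with probability tending to one as $MNL\to\infty$, uniformly over $\phi\in\mathcal K$.*

There are only $dMNL$ scalar equations, so the range of $n$ is optimal up to logarithms.

The coercivity conditions studied in [1, 2, 6, 7] concern the expectation of the left side. The closest empirical statement is that of Wang, Seroussi and Lu [8]. For $M$ independent snapshots, they control the smallest eigenvalue when $n\log n$ is at most of order $M$.

### 3.2 Optimal rates of convergence

**Theorem 3.2.** *Assume (2) and let $\eta>0$. For $MNL$ large enough and every $\phi\in\mathcal K$, with probability at least $1-\eta$,*
$$\|\widehat g_n-g_*\|\le C_\eta\,\ell^{\gamma/2}\Big[\Big(1+\frac{\sqrt N}{n}\Big)n^{-s}+\sigma\sqrt{\frac n{ML}}\Big].\tag{3}$$
*In particular, for $\sigma=0$ and $n=\lfloor MNL\ell^{-\gamma}\rfloor$,*
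$$\|\widehat g_n-g_*\|\le C_\eta\,\ell^{\gamma(s+1/2)}\,(MNL)^{-s}.\tag{4}$$
*Bound (4) persists when all positions and velocities are rounded to multiples of any $\varepsilon\le(MNL)^{-s-1}$.*

These bounds also hold in the norm $L^2(\rho_T^L)$ of [1], where $\rho_T^L$ is the law of a pairwise distance averaged over the observation times.

**Theorem 3.3.** *Suppose some kernel in $\mathcal K$ satisfies the inequalities in (A1) and (A3) strictly, and let $\sigma=0$.*

*(a) If the data are rounded to multiples of $\varepsilon\le1/2$, then every estimator has, for some $\phi\in\mathcal K$, error at least $c\,(MNL\log(1/\varepsilon))^{-s}$ with probability at least $1/2$.*

*(b) For every choice of initial conditions, two kernels in $\mathcal K$ at distance at least $c\,(MNL)^{-s}$ produce identical unrounded data.*

Thus $(MNL)^{-s}$ is the minimax rate, up to logarithms, for data recorded to precision $(MNL)^{-k}$ with any fixed $k\ge s+1$. The relevant count is the number of velocities $MNL$, rather than the number of distances $MN^2L$.

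For fixed $N$ and $\sigma>0$, optimizing (3) gives $(ML)^{-s/(2s+1)}$ up to logarithms. With or without noise, $M$ and $L$ enter through their product, as observed in [1, 4]. The requirement $MN\ge\ell^\gamma$ is consistent with the failure of $M=1$ in the experiments of [1], which have at most ten agents.

For comparison, [8] obtains the rate $M^{-s/(2s+1)}$ from independent noisy snapshots. For one trajectory, Bongini, Fornasier, Hansen and Maggioni [5] assume coercivity and obtain rates no faster than $N^{-1/d}$. Inoue and Kalise [9] recover the coefficients in a fixed dictionary, assuming identifiability in the mean-field limit.

### 3.3 Exact identification from one trajectory

Continuous observation lies outside (2). For very smooth kernels it leaves no error at all.

**Theorem 3.4.** *Let $K\not\equiv0$ satisfy (A1) and be of Gevrey class, meaning $\|D^kK\|_\infty\le (Ck)^{Ck}$ for all $k\ge1$. Let $\lambda$ be sufficiently large and $M=1$. With probability tending to one as $N\to\infty$, no kernel $\phi(r)+g(r)/r$, with $0\ne g\in C^\infty(\mathbb R)$ supported in $[a,R]$, generates the same trajectory on $[0,T]$ as $\phi$.*

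### 3.4 The method

A moving pair of agents sweeps through many cells, so it contributes an operator of high rank. Concentration for sums of independent operators costs only the logarithm of the dimension. This principle underlies the Alon–Roichman theorem [10] and the stability theory of least squares [11].

The agents, however, are dependent. Resampling one displaces the others by about $1/N$, which can be exponentially larger than a cell. We therefore decompose the torque on each agent into angular frequencies. For each frequency band, we rotate the initial positions independently by about one wavelength. Each path then rotates almost rigidly, with an error of $o(N^{-1/2})$ wavelengths, which is small enough to preserve square-root cancellation. The resulting quadratic sums are handled by decoupling and iterated Khintchine-type inequalities, as in [12].

Theorem 3.4 adds the observation that high time derivatives single out the fastest pair. A similar effect gives the quasi-compactness of transfer operators on $C^k$ [13].

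## 4. Discussion and conclusion

Repeated observation of a deterministic trajectory can be as informative as new experiments. The mechanism is the motion of the pairwise distances, and it requires no mixing.

Several restrictions remain. The proofs use Gaussian initial data and $d\ge2$. Condition (A3) excludes turning points of the distances used in the proof. Some restriction near $r=0$ is unavoidable, because finitely many trajectories never visit arbitrarily small distances. We have not shown that (A2) can be dropped when the error is measured only on $[a,R]$. The exponent $\gamma$ is large, and we do not claim that the noise term in (3) is minimax.

---

# Supplemental Information

## 5. Preliminaries

### 5.1 Conventions

Constants $c,C$ depend only on the fixed parameters, and $\ell$ is large. The symbol $\Lambda$ denotes a quantity bounded by $C$ times an absolute power of $\ell$.

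An event is *overwhelming* if it fails with probability at most $Ce^{-c\ell^2}$. An intersection of $e^{O(\ell)}$ such events is overwhelming. All operators below have norm and dimension $e^{O(\ell)}$, so exceptional events can be ignored in expectations. Errors of size $O(e^{-\ell})$ are called *negligible*. Bilinear forms on $\mathcal H_n$ are identified with operators.

Set $\tau=\ell^{-B}$ and $\gamma=3B+1$. The exponents hidden in $\Lambda$ will not depend on $B$. We take $B\ge6$ so large that $\Lambda\le\tau^{-1/100}$ throughout.

Since $\mathcal H_n\subset\mathcal H_{2n}$, in proving Theorem 3.1 we may assume $n\ge MNL\ell^{-\gamma}/2$. Put $h=(R-a)/n$ and $k_*=\lceil10\ell\rceil$. For $g\in\mathcal H_n$ we have $\sup g^2\le Ch^{-1}\int g^2$ on each cell, and $\mathrm{Lip}(g)\le Cn^{3/2}\|g\|$.

Let $\langle\cdot\rangle$ be the average over the $L'\ge\tau L/T$ observation times in $[0,\tau]$. By (2),
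$$1\le\beta:=\frac{1+Lh}{L'h}\le\tau^2MN.\tag{5}$$
Given $I\subset\{1,\dots,N\}$, a *probe* is a pair $p=(m,i)$ with $i\in I$. We write $\mathrm{Av}_p=(MN)^{-1}\sum_m\sum_{i\in I}$ and suppress the trajectory index $m$. Let $Q_\alpha=e^{\alpha\Omega}$ be rotation by $\alpha$ in the first two coordinates.

Speeds in (1) are bounded. The vector field is $C$-Lipschitz both for the Euclidean norm and for $\max_i|x_i|$. Hence, in either norm,
$$X(0)\mapsto X(t)-X(0)\quad\text{is }C|t|\text{-Lipschitz for }|t|\le T.\tag{6}$$
Each $x_i(t)$ has a rotation-invariant law, and overwhelmingly all $|x_i(t)|\le\ell$.

We also use a consequence of the divergence theorem:

**(S)** If a random vector has density $\pi$, its distance to a fixed point has density at most $\int|\nabla\pi|$.

### 5.2 Matrix inequalities

Let $Z_1,\dots,Z_k$ be independent matrices with both dimensions at most $D$. The first three facts are in [14], the third after symmetrization. The fourth follows from [15].

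- **(M1)** If $\mathbb EZ_j=0$ and $\|Z_j\|\le1$, then $\mathbb P(\|\sum Z_j\|>t)\le2De^{-t^2/(2k+t)}$.
- **(M2)** If $0\preceq Z_j\preceq 1$ and $\mathbb EZ_j\succeq\kappa$, then $\sum Z_j\succeq k\kappa/2$ with probability at least $1-De^{-k\kappa/8}$.
- **(M3)** $\mathbb E\|\sum(Z_j-\mathbb EZ_j)\|\le C\sqrt{\log 2D}\;\mathbb E\max(\|\sum Z_j^*Z_j\|,\|\sum Z_jZ_j^*\|)^{1/2}$.
- **(M4)** If $\mathbb EZ_j=0$ and $q\ge2$, the Schatten norm satisfies $\mathbb E\|\sum Z_j\|_{(q)}^2\le Cq\sum\mathbb E\|Z_j\|_{(q)}^2$.

We use (M3) as follows. Let $Z_p$ be bilinear forms that are independent conditionally on the trajectories $X$, with $|Z_p(g,g')|^2\le U_p(g)U'_p(g')$. Suppose that overwhelmingly, for all $g$,
$$U_p(g)\le\Lambda\beta\|g\|^2,\qquad \mathrm{Av}_pU_p(g)\le\Lambda\|g\|^2,$$
and likewise for $U_p'$. Then both sums of squares in (M3) have norm at most $\Lambda\beta MN$. By (5),
$$\mathbb E\big\|\mathrm{Av}_p(Z_p-\mathbb E[Z_p\mid X])\big\|\le\Lambda\tau.\tag{7}$$

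### 5.3 Three properties of the dynamics

**Lemma 5.1 (Rotations).** *Fix angles $|\theta_i^m|\le\vartheta$. Let $X^\theta$ solve (1) with initial positions $Q_{\theta_i}x_i(0)$. Then $X^\theta$ has the law of $X$, and overwhelmingly*
$$\max_{m,i}\sup_{t\le\tau}|x_i^\theta(t)-Q_{\theta_i}x_i(t)|\le\Lambda\tau\vartheta N^{-1/2}.$$

*Proof.* Equality in law follows from the invariance of $\mu$. The paths $Q_{\theta_i}x_i(t)$ solve (1) up to residuals of length $|H_i(x_i(t),t)|$, where
$$H_i(x,t)=\frac1N\sum_j\big[K(Q_{\theta_j-\theta_i}x_j(t)-x)-K(x_j(t)-x)\big].$$
For fixed $x$ and $t$, each summand has mean zero by rotation invariance. For $|x|\le\ell$, it is $C\ell\vartheta$-Lipschitz in $(x,x_j(t))$, because $K$ is $C^2$ with compact support.

By (6), $H_i(x,t)$ is a $C\ell\vartheta N^{-1/2}$-Lipschitz function of $X(0)$. Gaussian concentration and a $1/N$-net in $(x,t)$ give $\sup|H_i|\le\Lambda\vartheta N^{-1/2}$ overwhelmingly. Gronwall's inequality finishes the proof. ∎

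Let $v_N(x)=N^{-1}\sum_jK(x_j-x)$. Call a configuration *regular* if $|v_N-v|\le\nu/8$ on $\{|x|\le R+1\}$.

**Lemma 5.2 (Crossings).** *There is a constant $0<b<\min(1,a)/10$ with the following property. Suppose a trajectory is regular at some time in $[0,\tau]$. Fix $i\ne j$, an angle $\alpha$, and an interval $\mathcal I\subset[a-2b,R+2b]$ of length at most $3h$. Then at most $C(1+Lh)$ observation times in $[0,\tau]$ satisfy $|x_i|\le2b$ and $|x_i-Q_\alpha x_j|\in\mathcal I$.*

*Proof.* Put $y=Q_\alpha x_j$. If there is one such time, then $|x_i|\le3b$ and $|y|\in[a-6b,R+6b]$ throughout $[0,\tau]$. The field $v$ is Lipschitz, commutes with rotations and vanishes at $0$. Hence
$$\Big|\frac d{dt}|y-x_i|-V(|y|)\Big|\le\frac\nu4+C(b+\tau).$$
For small $b$, (A3) shows that the distance is monotone with speed at least $\nu/2$. ∎

Until Section 8.2 we assume $N\ge\ell^3$. Then all initial configurations are overwhelmingly regular, by Hoeffding's inequality on a finite net. For $\zeta>0$, define the local mean square
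$$[g]_\zeta^2(x,y)=\mathbf 1_{\{|x|\le b+\zeta\}}\,\frac1{2\zeta}\int_{-\zeta}^{\zeta}g(|x-y|+u)^2\,du,$$
and let $[g]_0(x,y)=\mathbf 1_{\{|x|\le b\}}|g(|x-y|)|$.

**Lemma 5.3 (Sampling).** *(a) Overwhelmingly, for all $j\notin I$, $\alpha$, $\zeta\ge0$, $g\in\mathcal H_n$ and all probes,*
$$\big\langle[g]^2_\zeta(x_i,Q_\alpha x_j)\big\rangle\le C\beta\|g\|^2,\qquad \mathrm{Av}_p\big\langle[g]^2_\zeta(x_i,Q_\alpha x_j)\big\rangle\le C\|g\|^2 .$$

*(b) Fix distinct $j,j'\notin I$ and angles $\alpha,\alpha'$. Put $y=Q_\alpha x_j$ and $y'=Q_{\alpha'}x_{j'}$. For $\delta\ge\tau^{1/2}$,*
$$\mathbb E\sup_{\|g\|=1}\mathrm{Av}_p\big\langle[g]_0^2(x_i,y)\,\mathbf 1_{\{|(x_i-y)\wedge(x_i-y')|\le2\delta\}}\big\rangle\le C\delta .$$

*Proof.* Fix $j,\alpha,\mathcal I$ as in Lemma 5.2, and condition on the initial positions of the agents outside $I$. Let $\mathcal Z_m\subset\{z:|z|\in\mathcal I\}$ be sets determined by these positions. Let $\xi_p$ count the observation times in $[0,\tau]$ with $|x_i|\le2b$ and $x_i-Q_\alpha x_j\in \mathcal Z_m$, truncated at $D=C(1+Lh)$. By Lemma 5.2, the truncation overwhelmingly has no effect.

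Take distinct probes $i_1,\dots,i_k$ in one trajectory and any times $t_1',\dots,t_k'\le\tau$. Fix all other initial positions. By (6), the map
$$(x_{i_u}(0))_{u\le k}\mapsto\big(x_{i_u}(t_u')-Q_\alpha x_j(t_u')\big)_{u\le k}$$
differs from the identity by a $C\tau$-Lipschitz map in the maximum norm. Its inverse is therefore $2$-Lipschitz and expands volumes by at most $2^{dk}$. So the image has density at most $C^k$.

Summing over times and using independence between trajectories gives $\mathbb E\prod\xi_p\le\prod(CL'|\mathcal Z_m|)$ for every set of distinct probes. Since $e^{\xi_p/D}\le1+2\xi_p/D$,
$$\mathbb E\exp\Big(\sum_p\xi_p/D\Big)\le\exp\Big(CNL'\sum_m|\mathcal Z_m|/D\Big).$$
By Markov's inequality and (5), overwhelmingly
$$\frac{\mathrm{Av}_p\,\xi_p}{L'h}\le\frac C{Mh}\sum_m|\mathcal Z_m|+C\ell^2\tau^2.\tag{8}$$

For (a), take $\mathcal Z_m$ to be the whole shell, of volume at most $Ch$. Grids of spacing $h$ in the angle and the interval make (8) simultaneous for all angles and all intervals of length $h$ in $[a-b,R+b]$. For $\zeta\le b$, apply this and Lemma 5.2 on each cell of each translate $g(\cdot+u)$, then average over $u$. For $\zeta>b$ both bounds are trivial.

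For (b), put $\Delta_m=y'(0)-y(0)$ and $\mathcal Z_m=\{z:|z|\in\mathcal I,\ |z\wedge\Delta_m|\le3\delta\}$. This set contains the relevant values of $x_i-y$, because $y'-y$ moves by $O(\tau)$. Its volume is at most $Ch\delta/|\Delta_m|$. Since $d\ge2$, we have $\mathbb E|\Delta_m|^{-1}\le C$. Apply (8) to every cell. ∎

## 6. Equidistribution of the probes

The next lemma replaces the average over probes by an integral, in operator norm.

**Lemma 6.1.** *Let $q\in\{1,2\}$, fix distinct $j_1,\dots,j_q\notin I$ and angles $\alpha_u$, and put $\mathbf y(t)=(Q_{\alpha_u}x_{j_u}(t))_{u\le q}$. Let $0<\delta\le1$. Let $\omega(x,\mathbf y)$ be bounded by $1$ and $C/\delta$-Lipschitz. Assume that it vanishes unless $|x|\le b$, $a/2\le|x-y_u|\le2R$ and, when $q=2$, $|(x-y_1)\wedge(x-y_2)|\ge\delta$. Define*
$$F(x,\mathbf y)(g,g')=\omega(x,\mathbf y)\,g(|x-y_1|)\,g'(|x-y_q|),\qquad\bar F(\mathbf y)=\int F(x,\mathbf y)\,d\mu(x).$$
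*Then $\bar F$ is $C\delta^{-4}$-Lipschitz, and*
$$\mathbb E\big\|\mathrm{Av}_p\big(\langle F(x_i,\mathbf y)\rangle-\bar F(\mathbf y(0))\big)\big\|\le\Lambda\delta^{-4}\tau .$$
*The same holds for the linear form obtained by setting $g'=1$.*

*Proof. Smoothing.* For $0\le\epsilon\le1$, let $F_\epsilon(x,\mathbf y)=\mathbb EF(x',\mathbf y)$, where $x'=\sqrt{1-\epsilon^2}\,x+\epsilon u$ and $u\sim\mu$. Thus $F_0=F$ and $F_1=\bar F$. For $\epsilon>0$ we claim that, evaluated at $(g,g')$,
$$|F_\epsilon|+\epsilon\delta^4|\nabla_{x,\mathbf y}F_\epsilon|\le C\,\mathbb E\big[(1+|u|)\,[g]_0(x',y_1)\,[g']_0(x',y_q)\big].\tag{9}$$

Derivatives in $x$ fall on the Gaussian density. For derivatives in $\mathbf y$, let $z=(|x'-y_1|,\dots,|x'-y_q|)$ and $E=D_{x'}z$. On the support of $\omega$ we have $\det EE^\top\ge c\delta^2$. On functions of $z$, a derivative $\partial_{\mathbf y}$ acts as the vector field
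$$\mathsf w=E^\top(EE^\top)^{-1}\partial_{\mathbf y}z$$
in the variable $x'$. It satisfies $|\mathsf w|\le C\delta^{-2}$ and $|\nabla\mathsf w|\le C\delta^{-4}$. Integration by parts in $x'$ gives (9). Taking $\epsilon=1$ proves the assertion about $\bar F$.

By (S), the distances from $x'$ to $y_1$ and $y_q$ have density at most $C/\epsilon$. Discard the event $|u|>\ell$ and apply Cauchy–Schwarz. If $|x|\le\ell$, then at every point within $\Lambda\epsilon$ of $(x,\mathbf y)$ the right side of (9) is, up to a negligible error, at most
$$\Lambda\,[g]_\zeta(x,y_1)\,[g']_\zeta(x,y_q),\tag{10}$$
for a suitable $\zeta=\Lambda\epsilon$.

*Passing from $\epsilon$ to $2\epsilon$.* Put
$$\Sigma_\epsilon(X)=\mathrm{Av}_p\big(\langle F_\epsilon(x_i,\mathbf y)\rangle-\bar F(\mathbf y(0))\big).$$
For $\epsilon\le1/2$, define $\epsilon'\le2\epsilon$ by $(1-\epsilon^2)(1-\epsilon'^2)=1-4\epsilon^2$. With independent $u_p\sim\mu$, let
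$$\hat x_i(t)=\sqrt{1-\epsilon'^2}\,x_i(t)+\epsilon'u_p.$$
Let $X^\sharp$ solve (1) with the probes started at $\hat x_i(0)$ and the other initial positions unchanged. It has the law of $X$ and the same $\mathbf y(0)$. By (6), overwhelmingly
$$|x_i^\sharp(t)-\hat x_i(t)|+|\mathbf y^\sharp(t)-\mathbf y(t)|\le\Lambda\epsilon\tau\qquad(t\le\tau).$$

By (9), (10) and Lemma 5.3(a), replacing $(x_i^\sharp,\mathbf y^\sharp)$ by $(\hat x_i,\mathbf y)$ changes $\Sigma_\epsilon(X^\sharp)$ by at most $\Lambda\delta^{-4}\tau$. Given $X$, the forms $\langle F_\epsilon(\hat x_i,\mathbf y)\rangle$ are independent, with means $\langle F_{2\epsilon}(x_i,\mathbf y)\rangle$. They satisfy the hypotheses of (7), by (10) and Lemma 5.3(a). Consequently
$$\mathbb E\|\Sigma_\epsilon\|\le\mathbb E\|\Sigma_{2\epsilon}\|+\Lambda\delta^{-4}\tau.$$

Iterate from $\epsilon=2^{-k_*}$ to $\epsilon=1/2$. Since $F$ is $Cn^2/\delta$-Lipschitz, $\delta\|\Sigma_0-\Sigma_{2^{-k_*}}\|$ is negligible. Since $\bar F$ is Lipschitz, $\|\Sigma_1\|\le C\delta^{-4}\tau$. This proves the bound. For $g'=1$, replace $[g']_0$ and $[g']_\zeta$ by $1$ throughout. ∎

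**Corollary 6.2.** *For a fixed weight $\omega$ as above with $q=1$,*
$$\frac1{MN^2}\sum_m\sum_{i\ne j}\langle\omega(x_i,x_j)\,(gg')(r_{ij})\rangle-\iint\omega(x,y)\,(gg')(|x-y|)\,d\mu\,d\mu\longrightarrow0$$
*in probability as $\ell\to\infty$, uniformly over unit $g\in\mathcal H_n$ and $g'\in\{g,1\}$.*

*Proof.* Average Lemma 6.1 over $j$, with $I$ the complement of $j$. It remains to treat the empirical mean of the functions
$$r\mapsto\int_{|x-y|=r}\omega(x,y)\mu(x)\,dS(x)$$
over the $MN$ independent points $y=x_j^m(0)$. These functions are uniformly bounded and Lipschitz, so the law of large numbers holds uniformly in $r$. ∎

## 7. Cancellation between different pairs

Fix a smooth radial $w$ with $0\le w\le1$ and $w(0)=1$, supported in $|x|\le b/2$. Let $\mathcal G(r)=\int_0^rg$. Define the weighted torque
$$\Theta g(x,y)=w(x)\,g(|y-x|)\,\frac{\Omega x\cdot(y-x)}{|y-x|}.$$
It satisfies
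$$\Theta g(x,Q_\alpha y)=w(x)\,\partial_\alpha\mathcal G(|Q_\alpha y-x|),\tag{11}$$
so it has mean zero in $\alpha$.

Take a smooth even $\chi$ equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. For $0\le k\le k_*$, put
$$\kappa_k(\alpha)=\frac1{2\pi}\sum_{u\in\mathbb Z}\big(\chi(2^{-k}u)-\chi(2^{1-k}u)\big)e^{\mathrm iu\alpha},\qquad\Theta^kg(x,y)=\int_{-\pi}^\pi\kappa_k(\alpha)\,\Theta g(x,Q_\alpha y)\,d\alpha .$$
These kernels satisfy
$$\int\kappa_k=0,\qquad \int\big[(1+2^k|\alpha|)|\kappa_k|+2^{-k}|\kappa_k'|\big]\le C.$$
The sum $\sum_k\Theta^kg$ differs from $\Theta g$ by at most $Cn^{3/2}2^{-k_*}\|g\|$, which is negligible in everything below.

When either argument is rotated by $\theta$, $\Theta^kg$ is a trigonometric polynomial in $\theta$. Its frequencies have modulus in $[2^{k-1},2^{k+1}]$. Integrating by parts with (11) gives
$$|\Theta^kg|\le C2^k\|\mathcal G\|_\infty\le C2^k\|g\|.\tag{12}$$
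It also gives, for $|x-x'|+|y-y'|\le\zeta\le b/2$,
$$|\Theta^kg(x',y')-\Theta^kg(x,y)|\le C\zeta\int\big(|\kappa_k'|\,[g]_\zeta+|\kappa_k|\,[g]_0\big)(x,Q_\alpha y)\,d\alpha.\tag{13}$$
The first term in (13) accounts for the change in $\mathcal G$ and the second for the change in $w$.

Fix disjoint sets $I,J,J'$. Define operators on $\mathcal H_n$ by
$$B_j^kg=\big(\Theta^kg(x_i(t),x_j(t))\big)_{p,t},\qquad A_J^k=N^{-1/2}\sum_{j\in J}B_j^k.$$
The target space has squared norm $\mathrm{Av}_p\langle(\cdot)^2\rangle$. Let $A^k_{J,p}$ be the block of one probe, with squared norm $\langle(\cdot)^2\rangle$. By Lemma 5.3(a), overwhelmingly $\|B_j^k\|\le C$ and its blocks have norm at most $C\sqrt\beta$. This remains true if $x_j$ is rotated by any angle common to all trajectories.

**Proposition 7.1.** *For $k'\le k$ and $k\ge1$,*
$$\mathbb E\|(A_J^k)^*A_{J'}^{k'}\|\le\begin{cases}\Lambda\tau,&k'\le k-3,\\ Ck\,2^{-k/20}+\Lambda\tau^{1/40},&k'\ge k-2.\end{cases}$$

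*Proof. Step 1: random rotations.* Let $u_1=\lceil\ell^2\rceil$ and $u_2=\lceil2^{k-3}/u_1\rceil$. We draw angles, independently of $X$, from the density on $[-\pi,\pi]$ proportional to
$$\big(\sin(u_2\theta/2)/\sin(\theta/2)\big)^{2u_1}.$$
This trigonometric polynomial has degree less than $2^{k-3}$. So all frequencies of modulus at least $2^{k-3}$ average to zero.

The ratio of sines has modulus at least $u_2/2$ for $|\theta|\le\pi/u_2$, and at most $u_2/4$ for $|\theta|\ge4\pi/u_2$. Hence $|\theta|\le\Lambda2^{-k}$ overwhelmingly.

Assign such angles to some of the agents. A superscript $\theta$ marks operators built from the solution $X^\theta$, which have the original joint law. A tilde marks operators built from the rigidly rotated paths. Combine Lemma 5.1, (13), and Lemma 5.3(a) for $X^\theta$. For each $k''\le k$, overwhelmingly
$$\begin{aligned}\|B_j^{k'',\theta}-\tilde B_j^{k''}\|&\le\Lambda\tau N^{-1/2},\\ \|A_J^{k'',\theta}-\tilde A_J^{k''}\|&\le\Lambda\tau,\\ \|A_{J,p}^{k'',\theta}-\tilde A_{J,p}^{k''}\|&\le\Lambda\tau\sqrt\beta.\end{aligned}\tag{14}$$
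The bounds for $A$ follow by summing over $j$ with the triangle inequality.

*Step 2: norms.* Rotate each $j\in J$ by an independent angle, common to all trajectories. Given $X$, the $\tilde B_j^k$ are independent and centered. By (M1), (14) and equality in law, overwhelmingly
$$\|A_J^k\|\le\Lambda,\qquad\max_p\|A^k_{J,p}\|\le\Lambda\sqrt\beta.\tag{15}$$
This argument applies at every scale, including $k=0$, and also to $J'$.

*Step 3: distant scales.* Let $k'\le k-3$. Now rotate only the probes, each by an independent angle. Given $X$, the operators $Z_p=(\tilde A^k_{J,p})^*\tilde A^{k'}_{J',p}$ are independent. They are centered, because their frequencies have modulus at least $2^{k-1}-2^{k'+1}\ge2^{k-2}$.

By (14) and by (15) for $X^\theta$, estimate (7) applies and gives $\mathbb E\|\mathrm{Av}_pZ_p\|\le\Lambda\tau$. Removing the tildes by (14) and (15) proves the first bound.

*Step 4: two agents.* For $j\in J$ and $j'\in J'$, the operator $(B_j^k)^*B_{j'}^{k'}$ is the integral against $\kappa_k(\alpha)\kappa_{k'}(\alpha')$ of the forms
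$$\mathrm{Av}_p\langle\Theta g(x_i,y)\,\Theta g'(x_i,y')\rangle,\qquad y=Q_\alpha x_j,\quad y'=Q_{\alpha'}x_{j'}.$$
Split each form by a Lipschitz cutoff of $|(x_i-y)\wedge(x_i-y')|$ between $\delta$ and $2\delta$. The nearly collinear part has expected norm at most $C\delta^{1/2}$, by Lemma 5.3 and Cauchy–Schwarz.

Lemma 6.1 applies to the other part, after inserting radial cutoffs equal to $1$ on $[a,R]$. In expected norm, that part is within $\Lambda\delta^{-4}\tau$ of a form that is $C\delta^{-4}$-Lipschitz in $\alpha$. Since $\int\kappa_k=0$, the latter contributes at most $C\delta^{-4}2^{-k}$.

Put $\varepsilon_k=2^{-k}+\tau^{1/2}$ and choose $\delta=\varepsilon_k^{1/5}$. Then
$$\mathbb E\|(B_j^k)^*B_{j'}^{k'}\|\le C\varepsilon_k^{1/10}.\tag{16}$$

*Step 5: nearby scales.* Let $k'\ge k-2$. Rotate the agents of $J\cup J'$ as in Step 2. Given $X$, the operator $Z_{jj'}=(\tilde B_j^k)^*\tilde B_{j'}^{k'}$ is centered in each of its two angles.

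Overwhelmingly its operator norm is at most $C$, and by (12) its Hilbert–Schmidt norm is at most $C2^k$. With $q=k+4$, interpolation gives
$$\|Z_{jj'}\|_{(q)}^2\le\|Z_{jj'}\|_{(2)}^{4/q}\,\|Z_{jj'}\|^{2-4/q}\le C\|Z_{jj'}\|.$$
Apply (M4) in $j$ and then in $j'$, and use (14) and (16):
$$\mathbb E\|(\tilde A_J^k)^*\tilde A_{J'}^{k'}\|^2\le\frac{Cq^2}{N^2}\sum_{j,j'}\mathbb E\|Z_{jj'}\|_{(q)}^2\le Ck^2\varepsilon_k^{1/10}.$$
Removing the tildes by (14) and (15) proves the second bound. ∎

## 8. Proof of Theorem 3.1

### 8.1 Large systems: $N\ge\ell^3$

Here $\mathrm{Av}_p$ runs over all agents. Since $\sum_j\Theta g(x_i,x_j)=Nw(x_i)\,\Omega x_i\cdot f_g(X)_i$,
$$N\,\mathrm{Av}_p\langle|f_g(X)_i|^2\rangle\ge\frac1N\mathrm{Av}_p\Big\langle\Big(\sum_{j\ne i}\Theta g(x_i,x_j)\Big)^2\Big\rangle=\mathcal D(g)+\mathcal E(g),\tag{17}$$
where $\mathcal D$ collects the squares and $\mathcal E$ the cross terms.

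*The squares.* By Corollary 6.2, $\mathcal D(g)$ is uniformly close to the integral of $g^2$ against a fixed continuous positive function on $[a,R]$. Hence $\mathcal D(g)\ge3c_0\|g\|^2$ for a constant $c_0>0$, with probability tending to one.

*The cross terms.* Assign each index independently and uniformly to $I$, $J$ or $J'$. A triple of distinct indices lies in $I\times J\times J'$ with probability $1/27$. So, up to a negligible error, $\mathcal E$ is $27$ times the average over assignments of $\sum_{k,k'}(A_J^k)^*A_{J'}^{k'}$.

Let $\mathcal E_0$ be the part with $k,k'\le k_0$. Proposition 7.1 gives
$$\mathbb E\|\mathcal E-\mathcal E_0\|\le C\sum_{k>k_0}k2^{-k/20}+\Lambda\tau^{1/40}.$$
Given $\eta>0$, we can therefore fix $k_0$ so that $\|\mathcal E-\mathcal E_0\|\le c_0$ with probability at least $1-\eta$, for large $\ell$.

The form $\mathcal E_0$ consists of the cross terms in (17) with $\Theta$ replaced by $\sum_{k\le k_0}\Theta^k$. Adding the corresponding squares makes it nonnegative. Thus (12) gives $\mathcal E_0(g)\ge-C4^{k_0}\|\mathcal G\|_\infty^2$. It follows that, for some $c_1=c_1(k_0)>0$, the left side of (17) is at least $c_0$ for every unit $g$ with $\|\mathcal G\|_\infty\le c_1$.

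*The remaining directions.* The set
$$\mathcal S=\{g\in L^2([a,R]):\|g\|\le1,\ \|\mathcal G\|_\infty\ge c_1\}$$
is weakly compact and excludes $0$. For $g\in\mathcal S$, the field
$$v_g(x)=\int g(|y-x|)\frac{y-x}{|y-x|}\,d\mu(y)$$
is the Gaussian convolution of a nonzero compactly supported function. It is therefore analytic and not identically zero. So some smooth field $\psi$, supported in $|x|<b$ with $|\psi|\le1$, has $\int\psi\cdot v_g\,d\mu>0$.

By compactness, there are finitely many such fields and a constant $c_2>0$ with $\max_\psi\int\psi\cdot v_g\,d\mu\ge2c_2$ on $\mathcal S$. They do not depend on $\phi,M,N,L$. Corollary 6.2 with $g'=1$ shows that, with probability tending to one,
$$\max_\psi\mathrm{Av}_p\langle\psi(x_i)\cdot f_g(X)_i\rangle\ge c_2\qquad\text{for all }g\in\mathcal S\cap\mathcal H_n.$$
For these $g$, the left side of (17) is at least $Nc_2^2$, which exceeds $c_0$ for large $\ell$.

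Since $L'/L\ge\tau/T$, we obtain $\|f_g\|^2_{\rm emp}\ge c\tau\|g\|^2/N$ on $\mathcal H_n$. As $\eta$ was arbitrary, the theorem follows in this case.

### 8.2 Small systems: $N_0\le N<\ell^3$

Let $\mathcal O$ be the set of regular configurations with $|x_1|\le b$ and $|X|^2\le C_1N$, where $C_1$ is a large constant. The forms
$$G_m(g)=\langle\mathbf 1_{\mathcal O}(X^m)\,|f_g(X^m)_1|^2\rangle$$
are independent. By Lemma 5.2 and Jensen's inequality, $G_m(g)\le C\beta\|g\|^2$.

The vector field in (1) has divergence $O(N)$ and Euclidean norm $O(\sqrt N)$. Since $N\tau\le1$, Liouville's formula shows that on $\mathcal O$ the density of $X(t)$, $t\le\tau$, is at least $c$ times that of $X(0)$.

Take $N_0$ large. With probability at least $1/2$ over independent $x_3,\dots,x_N\sim\mu$, the configuration lies in $\mathcal O$ for all $|x_1|\le b$ and $|x_2-x_1|\le R$. Integrate over such $x_1,x_2$, bounding their Gaussian density below. The contribution of agent $2$ to $f_g(X)_1$ is odd in $x_2-x_1$, so it is orthogonal to the other contributions. This gives $\mathbb EG_m(g)\ge cN^{-2}\|g\|^2$.

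By (5), $M/(N^2\beta)\ge\tau^{-2}N^{-3}\ge\ell^3$. Hence (M2) yields $\|f_g\|^2_{\rm emp}\ge c\tau N^{-3}\|g\|^2$ overwhelmingly. This suffices because $N<\ell^3$. ∎

## 9. Rates of convergence

**Proof of Theorem 3.2.** Interpolate $g_*$ on each cell at equally spaced nodes, including the endpoints. Then add a quadratic vanishing at the endpoints to match the integral over the cell. This gives $g_n\in\mathcal H_n$ such that $u=g_*-g_n$ and $\mathcal U(r)=\int_0^ru$ are supported in $[a,R]$, with
$$|u'|\le Ch^{s-1},\qquad|u|\le Ch^s,\qquad|\mathcal U|\le Ch^{s+1}.$$

Let $\pi_t$ be the density of $X(t)$. Every partial derivative of the divergence of the vector field is bounded. Liouville's formula and (6) therefore give $\mathbb E|\nabla\log\pi_t|^2\le CN$ for $t\le T$. By exchangeability, $\mathbb E|\nabla_j\log\pi_t|^2\le C$. Together with (S), this also shows that $\rho_T^L$ has bounded density, which justifies the remark after the theorem.

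Put $Z=Nf_u(X(t))_1=\sum_{j\ne1}\nabla_j\,\mathcal U(r_{1j})$. Integration by parts gives
$$\begin{aligned}\mathbb E|Z|^2&=-\sum_{j\ne1}\mathbb E\big[\mathcal U(r_{1j})\big(\Delta_j\,\mathcal U(r_{1j})+Z\cdot\nabla_j\log\pi_t\big)\big]\\&\le CNh^{2s}+CNh^{s+1}(\mathbb E|Z|^2)^{1/2}.\end{aligned}$$
Hence $\mathbb E\|f_u\|_{\rm emp}^2\le Ch^{2s}(N^{-1}+h^2)$.

Let $\Pi$ be the orthogonal projection onto $\{f_g:g\in\mathcal H_n\}$. Then $f_{\widehat g_n-g_n}=\Pi(f_u+\xi)$, and $\mathbb E\|\Pi\xi\|^2_{\rm emp}\le C\sigma^2n/(MNL)$. Theorem 3.1 and Markov's inequality give (3). In (4) we have $n\ge\sqrt N$, so (4) follows.

Rounding changes $f_g$ by at most $Cn^{3/2}\varepsilon\|g\|$. This preserves Theorem 3.1 up to a factor $2$. It changes $Y-f_{g_n}$ by at most $C\varepsilon$, which adds at most $C\ell^{\gamma/2}\sqrt N\varepsilon$ to the error. ∎

**Proof of Theorem 3.3.** Divide $[a,R]$ into $k$ cells and place in each a rescaled smooth bump $\psi_j$ of height $ck^{-s}$. For small $c$ and every $z\in[-1,1]^k$, adding $r^{-1}\sum z_j\psi_j$ to the given kernel leaves it in $\mathcal K$. The data form a vector in $\mathbb R^D$, where $D=2dMNL$.

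(a) The Varshamov–Gilbert bound gives $2^{ck}$ of these kernels at mutual distance at least $ck^{-s}$. Condition on the initial positions and on any randomization of the estimator. Speeds are bounded, so the rounded data take at most $(C/\varepsilon)^D$ values. The estimator can therefore be closer than half the separation for at most that many kernels. Choose $k=\lceil CD\log(1/\varepsilon)\rceil$ and average over the kernels.

(b) Take $k=2D$. The points of the cube with at least $D$ coordinates equal to $\pm1$ form its $D$-skeleton. This complex is $(D-1)$-connected and $z\mapsto-z$ acts freely on it. It therefore receives an odd continuous map from the sphere $S^D$ [16, §5.3]. The data depend continuously on $z$, so by the Borsuk–Ulam theorem some $z$ and $-z$ in the skeleton give the same data. The corresponding kernels are at distance at least $ck^{-s}$. ∎

**Proof of Proposition 2.1.** Pairing $z$ with $-z$ gives
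$$x\cdot v(x)=\int_{x\cdot z>0}\phi(|z|)(x\cdot z)\,[\mu(x+z)-\mu(x-z)]\,dz.$$
The bracket is negative, which settles the case of constant sign.

In general, write $K=\nabla\Phi$ with $\Phi$ radial and compactly supported. Then
$$V(r)=(2\pi)^{-d}\int\widehat\Phi(\xi)\,e^{-\lambda|\xi|^2/2}\,\xi_1\sin(r\xi_1)\,d\xi.$$
The function $\widehat\Phi$ is bounded, radial, analytic and nonzero. Near $0$ it is therefore a nonzero multiple of $|\xi|^{2k}(1+O(|\xi|^2))$ for some $k$. Rescale $\xi$ by $\sqrt\lambda$ and expand the sine. As $\lambda\to\infty$,
$$V(r)=m_\lambda\big(r-c_\lambda r^3/\lambda+O(\lambda^{-2})\big)\tag{18}$$
in $C^2$ on bounded intervals. Here $m_\lambda\ne0$, and $c_\lambda$ has a positive limit. This proves (A3). ∎

## 10. Proof of Theorem 3.4

Constants may now depend on $\phi$. We first show that, in a suitable coordinate, every distance in $[a,R]$ is attained by a pair that is strictly the fastest among those containing a certain agent.

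*Step 1: the mean field.* Let $\mathcal Z=\{a/4\le|z|\le3R\}$ and write $z=re$ with $|e|=1$. Points at $x$ and $x+z$ moving with the field $v$ separate at the rate
$$e\cdot(v(x+z)-v(x))=V(r)\big(1+x\cdot\Xi(z)+O(|x|^2)\big),\qquad\Xi(z)=\frac{V'(r)-V'(0)}{V(r)}\,e.$$
By (18), $\lambda\Xi$ converges in $C^1(\mathcal Z)$ to a nonzero multiple of the identity. Fix $\lambda$ so large that $V\ne0$ on $[a/4,3R]$ and $\Xi$ is an embedding.

For small $\epsilon>0$, define
$$W(r)=|V(r)|\exp(\epsilon|\Xi|^2/2),\qquad\Psi(x,z)=\log\frac{|e\cdot(v(x+z)-v(x))|}{W(r)}.$$
For bounded $x'$, in $C^2$,
$$\epsilon^{-1}\Psi(\epsilon x',z)=\tfrac12|x'|^2-\tfrac12|x'-\Xi(z)|^2+O(\epsilon).$$
Fix $\epsilon$ small. The implicit function theorem gives a map $x^*(z)=\epsilon(\Xi(z)+O_{C^1}(\epsilon))$ on $\{a/2\le|z|\le2R\}$ such that
$$\Psi(x^*(z),z')\le\Psi(x^*(z),z)-c|z'-z|^2\qquad(z'\in\mathcal Z).\tag{19}$$
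The maps $x^*(z)$ and $x^*(z)+z$ are bi-Lipschitz and have disjoint images.

*Step 2: fastest pairs.* Put $\varrho=(N^{-1}\log\log N)^{1/d}$, so that $N^{-1/2}=o(\varrho)$. Fix small constants $c_2\ll c_1$. Call $z$ *occupied* if, at time $0$:

- some agent $i$ is within $c_2\varrho$ of $x^*(z)$;
- some agent $j$ is within $c_2\varrho$ of $x^*(z)+z$;
- no other agent is within $\varrho$ of $x^*(z)+z$.

On each sphere with radius in $[a/2,2R]$, choose $c/\varrho$ points $z$ whose associated regions are disjoint. For a Poisson cloud of intensity $N\mu$, they are occupied independently, each with probability at least $c(\log N)^{-C}$. Conditioning on exactly $N$ points multiplies failure probabilities by at most $C\sqrt N$. So, with probability tending to one, every sphere in a grid of radii of spacing $c_2\varrho$ contains an occupied point.

A variance bound and Sobolev embedding give $\|v_N-v\|_{C^1}=O_{\mathbb P}(N^{-1/2})$ on bounded sets at time $0$. With probability tending to one, this norm is at most $Cc_1\varrho$ for all $t\le c_1\varrho$.

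Let $u$ be a primitive of $1/W$, and put $u_{ik}(t)=u(r_{ik}(t))$. Then $\log|\dot u_{ik}|$ equals $\Psi(x_i,x_k-x_i)$ computed with $v_N$ in place of $v$. For an occupied $z$ and $t\le c_1\varrho$, this function of $x_k-x_i$ differs from $\Psi(x^*(z),\cdot)$ by a $Cc_1\varrho$-Lipschitz function. Moreover $|x_j-x_i-z|\le Cc_1\varrho$, while $|x_k-x_i-z|\ge\varrho/2$ for $k\ne j$. For small $c_1$, (19) yields
$$|\dot u_{ij}|\ge\tfrac12,\qquad|\dot u_{ik}|\le(1-c\varrho^2)|\dot u_{ij}|\quad\text{whenever }k\ne j,\ r_{ik}\in[a,R].\tag{20}$$

During this time, $r_{ij}$ sweeps the interval $|z|+\mathrm{sign}(V)\,[2c_2\varrho,3c_2\varrho]$. Hence every $r\in[a,R]$ equals some $r_{ij}(t)$ for which (20) holds.

*Step 3: an invisible perturbation cannot oscillate quickly.* Suppose $\phi+g/r$ generates the same trajectory. Write $g=G\circ u$, with $G\in C_c^\infty(\mathbb R)$, and let $m_l=\|G^{(l)}\|_\infty$. For all $i$ and $t$,
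$$\sum_kG(u_{ik}(t))\,e_{ik}(t)=0.\tag{21}$$

The $l$-th derivative of $X(t)$ is a sum of $(l-1)!$ products of $l$ derivatives of the vector field, of total order $l-1$. The Gevrey assumption bounds it by $(Cl)^{Cl}$ in the maximum norm, uniformly in $N$. Since $u$ is analytic, bounds of the same form hold for $u_{ik}$ and $e_{ik}$ when $r_{ik}\in[a,R]$.

Differentiate (21) $P=N^2$ times at a point where (20) holds. The terms containing $G^{(P)}$ sum to $\sum_kG^{(P)}(u_{ik})\dot u_{ik}^Pe_{ik}$. For each $k$ and $l\ge1$, at most $P^{2l}$ terms contain $G^{(P-l)}(u_{ik})$. In each of them, the factors other than this one and powers of $\dot u_{ik}$ carry at most $2l$ derivatives in total. Divide by $|\dot u_{ij}|^P$ and take the supremum over $r$:
$$m_P\le N(1-c\varrho^2)^Pm_P+\sum_{l=1}^PN^{Cl}m_{P-l}.$$
Since $\varrho^2\ge1/N$, the first coefficient is less than $1/2$. So $m_P\le N^{Cl}m_{P-l}$ for some $l\ge1$.

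The Landau–Kolmogorov inequality $m_k\le2m_0^{1-k/P}m_P^{k/P}$ now gives $m_P\le N^{CP}m_0$, and then $m_1\le N^Cm_0$. Since also $\|g\|_\infty^3\le C\|g\|^2\|g'\|_\infty$, we conclude that
$$\|g'\|_\infty\le N^{C_2}\|g\|,$$
where $C_2$ is a deterministic integer independent of $g$ and $N$.

*Step 4: conclusion.* Apply Theorem 3.1 with $\phi_0=\phi$, $M=1$ and $n=L=N^{C_2+2}$. The piecewise linear interpolant $g_n\in\mathcal H_n$ satisfies $\|g-g_n\|_\infty\le CN^{-2}\|g\|$. Since $f_g$ vanishes along the trajectory,
$$\frac{\|g\|}{2\sqrt{N\ell^\gamma}}\le\|f_{g_n}\|_{\rm emp}=\|f_{g_n-g}\|_{\rm emp}\le CN^{-2}\|g\|.$$
For large $N$, this forces $g=0$. ∎
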